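# Bounding the Deviation of HSIC with Pairwise Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the large deviation bound of Gretton, Bousquet, Smola and Schölkopf for the empirical Hilbert-Schmidt Independence Criterion (HSIC). We treat the estimate as the squared norm of one average of rank one operators, and never split it into its three kernel sums. This has three consequences. First, the bias is bounded by a single count. Second, the effect of changing an observation is bounded by two elementary norm inequalities, after which McDiarmid's inequality is applied once. Finally, the constants improve: for kernels with values in $[0,1]$ and a sample of size $m\ge2$, the error is at most $\sqrt{3\log(2/\delta)/m}+5/m$ with probability at least $1-\delta$.

## 1 Introduction

HSIC is a kernel measure of dependence, with uses in independent component analysis [5], feature selection [12], causal inference [10], and robust learning [4]. These uses rely on the empirical criterion being close to its population value. The basic guarantee is the main theorem of Gretton *et al.* [5, Theorem 3]: for non-negative kernels bounded almost everywhere by 1, any distribution, and any sample size $m>1$, the two differ by at most

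$$\sqrt{\frac{\log(6/\delta)}{\alpha^2m}}+\frac Cm \tag{1}$$

with probability at least $1-\delta$, for constants $\alpha^2>0.24$ and $C$.

The proof in [5] expands both criteria into three terms, and sorts each empirical term by its pattern of repeated indices. This leaves U-statistics of orders two, three and four. Each is controlled by Hoeffding's inequality for U-statistics [7], and the results are combined in a weighted union bound. The same decomposition is used in [4, 8]. The shortest related argument we know is that of Song *et al.* [12], who merge the three terms into one U-statistic of order four. Their bound corresponds to $\alpha^2=1/64$, and concerns a different, unbiased estimator; returning to the estimator of [5] brings back the repeated indices. Cortes *et al.* [2], following work on uncentred alignment [3], combine McDiarmid's inequality with a bias estimate. They also work term by term, and obtain a much smaller $\alpha^2$ than (1) requires (their kernels may take negative values). Further bounds on the change in HSIC due to one observation appear in [9, 10, 13].

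The present study keeps the plan of [2], a bias bound followed by McDiarmid's inequality, but carries out both steps on the empirical cross-covariance operator. Two of its ingredients are standard: the empirical HSIC is the squared norm of this operator, and a sample covariance is an average over pairwise differences, with a variance that can be found by counting overlapping pairs [6]. Our contribution is the pair of norm estimates in Lemma 3, and the observation that with them no kernel expansion is needed. This has several benefits:

- There is one object to analyse. We need no kernel formula for the population HSIC, no classification of index patterns, and no concentration theorem for U-statistics.
- The estimator of [5] is treated directly, for all $m\ge2$ at once, without passing through an unbiased estimator of HSIC.
- We obtain (1) with $\alpha^2=1/3$ and $C=5$, and with $\log(2/\delta)$ in place of $\log(6/\delta)$. We know of no earlier argument that reaches $\alpha^2>0.24$; the calculation printed in [5] gives $\alpha^2\approx0.042$ (see Appendix B).

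Section 2 fixes notation. In Section 3 we express the empirical criterion through pairwise differences and bound its bias, and in Section 4 we give the deviation bound. Appendix A contains the complete proofs, which use no result of [5].

## 2 Cross-Covariance Operators

### 2.1 Feature Maps and Tensor Products

Let $\mathcal F$ and $\mathcal G$ be separable reproducing kernel Hilbert spaces on $\mathcal X$ and $\mathcal Y$, with measurable feature maps $\phi,\psi$ and kernels $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and $l(y,y')=\langle\psi(y),\psi(y')\rangle$. Let $p_{xy}$ be a probability measure on $\mathcal X\times\mathcal Y$, with marginals $p_x,p_y$.

**Bounded Kernels.** We assume throughout that $0\le k,l\le1$. If these bounds hold only almost everywhere (under $p_x\times p_x$ and $p_y\times p_y$), they can be made to hold everywhere by deleting null sets from $\mathcal X$ and $\mathcal Y$; see Appendix A.5. Expanding the squares gives

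$$\|\phi(x)-\phi(x')\|^2\le2,\qquad\|\psi(y)-\psi(y')\|^2\le2. \tag{2}$$

**Tensor Products.** For $f\in\mathcal F$ and $g\in\mathcal G$, write $f\otimes g$ for the operator $h\mapsto\langle g,h\rangle f$. Norms and inner products of operators are always Hilbert-Schmidt, and those of matrices are Frobenius. In particular,

$$\langle f\otimes g,\,f'\otimes g'\rangle=\langle f,f'\rangle\langle g,g'\rangle. \tag{3}$$

### 2.2 The Population Criterion

**Definition 1 (HSIC [5]).** *The cross-covariance operator [1] of $p_{xy}$ is*

$$C_{xy}:=\mathbf E[\phi(x)\otimes\psi(y)]-\mathbf E[\phi(x)]\otimes\mathbf E[\psi(y)],$$

*and* $\mathrm{HSIC}(p_{xy}):=\|C_{xy}\|^2$.

The spaces $\mathcal F,\mathcal G$ are fixed, so we omit them from the notation.

## 3 Empirical Criterion

Let $Z=((x_1,y_1),\dots,(x_m,y_m))$ consist of $m\ge2$ independent draws from $p_{xy}$, and let $\mathbf 1\in\mathbb R^m$ be the vector of ones.

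**Definition 2 (Empirical HSIC [5]).** *With $K_{ij}:=k(x_i,x_j)$, $L_{ij}:=l(y_i,y_j)$ and $H:=I-m^{-1}\mathbf 1\mathbf 1^\top$, set*

$$\mathrm{HSIC}(Z):=(m-1)^{-2}\,\mathbf{tr}\,KHLH.$$

We attach a rank one operator to each pair of observations, and average over the pairs:

$$D_{ij}:=\tfrac12\big(\phi(x_i)-\phi(x_j)\big)\otimes\big(\psi(y_i)-\psi(y_j)\big),\qquad C_Z:=\binom m2^{-1}\sum_{i<j}D_{ij}. \tag{4}$$

**Lemma 1 (HSIC in terms of pairwise differences).** *For $i\ne j$ we have $\|D_{ij}\|\le1$ and $\mathbf E[D_{ij}]=C_{xy}$. Moreover $\mathrm{HSIC}(Z)=\|C_Z\|^2$, and so $0\le\mathrm{HSIC}(Z)\le1$.*

Disjoint pairs give independent operators, so only overlapping pairs contribute to the bias.

**Lemma 2 (Bias of the estimate).** $\;0\le\mathbf E_Z[\mathrm{HSIC}(Z)]-\mathrm{HSIC}(p_{xy})\le4/m$.

Both lemmas are proved in Appendix A.

## 4 Large Deviation Bounds

The only concentration result we use is McDiarmid's inequality [11].

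**Theorem 1 (Bounded differences).** *Let $F$ be a measurable real function of $m$ independent random variables, which changes by at most $c$ whenever one argument is changed. Then for all $t>0$,*

$$\mathbf P\{|F-\mathbf E[F]|\ge t\}\le2\exp\left(-\frac{2t^2}{mc^2}\right).$$

To apply it to the squared norm of $C_Z$, we need to know how large $C_Z$ can be, and how far it can move.

**Lemma 3 (Effect of one observation).** *If the samples $Z$ and $Z'$ differ in at most one observation, then*

$$\text{(a)}\quad\|C_Z\|\le\frac{m}{2(m-1)},\qquad\qquad\text{(b)}\quad\|C_Z-C_{Z'}\|\le\frac{\sqrt6}{m}.$$

Our main result follows by multiplying these two estimates. See Appendix A for both proofs.

**Theorem 2 (Deviation of the empirical HSIC).** *Let $p_{xy}$ be any distribution, and let $k$ and $l$ take values in $[0,1]$ almost everywhere. For every $m\ge2$ and $0<\delta<1$, with probability at least $1-\delta$,*

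$$|\mathrm{HSIC}(p_{xy})-\mathrm{HSIC}(Z)|\le\sqrt{\frac{3\log(2/\delta)}{m}}+\frac5m.$$

Since $1/3>0.24$ and $\log(2/\delta)<\log(6/\delta)$, this contains [5, Theorem 3], which is vacuous for $\delta\ge1$. It also makes the independence test of [5] explicit. Under independence $C_{xy}=0$, so rejecting when $\mathrm{HSIC}(Z)$ exceeds the right hand side gives a test of level $\delta$. We do not claim that the constants 3 and 5 are optimal.

## A Proofs

### A.1 Proof of Lemma 1

The bound $\|D_{ij}\|\le1$ follows from (2) and (3). Multiplying out $D_{ij}$ and using the independence of the two observations gives $\mathbf E[D_{ij}]=C_{xy}$. In $C_Z$, the coefficient of $\phi(x_i)\otimes\psi(y_j)$ is $1/m$ if $i=j$, and $-1/(m(m-1))$ otherwise. In both cases it equals $H_{ij}/(m-1)$, so by (3),

$$(m-1)^2\|C_Z\|^2=\sum_{i,j,q,r}H_{ij}H_{qr}K_{iq}L_{jr}=\mathbf{tr}\,KHLH.\qquad\blacksquare$$

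### A.2 Proof of Lemma 2

The lower bound is Jensen's inequality, since $\mathbf E[C_Z]=C_{xy}$. For the upper bound, $\mathbf E\|C_Z\|^2$ is the average of $\mathbf E\langle D_{ij},D_{qr}\rangle$ over all $i<j$ and $q<r$. This expectation equals $\|C_{xy}\|^2$ when $\{i,j\}$ and $\{q,r\}$ are disjoint, and is always at most 1. A given pair meets at most $2(m-1)$ of the $\binom m2$ pairs, which is a fraction of at most $4/m$. Thus $\mathbf E\|C_Z\|^2\le\|C_{xy}\|^2+4/m$. $\blacksquare$

### A.3 Proof of Lemma 3

**(a)** As in the usual bound on the variance of a $[0,1]$-valued variable, subtract $1/2$ from every entry of $K$ and $L$. The resulting matrices $K_0,L_0$ have entries in $[-\frac12,\frac12]$. Since $H$ is an orthogonal projection with $H\mathbf 1=0$, Cauchy-Schwarz gives

$$(m-1)^2\|C_Z\|^2=\mathbf{tr}\,K_0HL_0H\le\|K_0\|\,\|HL_0H\|\le\|K_0\|\,\|L_0\|\le m^2/4.$$

**(b)** Suppose $(x_i,y_i)$ is replaced by $(x_i',y_i')$. Only the pairs containing $i$ are affected, and they form a fraction $2/m$ of the average (4). It therefore suffices to show that each of their operators moves by at most $\sqrt6/2$.

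The operator of the pair $\{i,j\}$ changes from $\frac12u\otimes v$ to $\frac12u'\otimes v'$, where

$$u=\phi(x_i)-\phi(x_j),\quad u'=\phi(x_i')-\phi(x_j),\quad v=\psi(y_i)-\psi(y_j),\quad v'=\psi(y_i')-\psi(y_j).$$

By (2), each of $u,\,u',\,u-u'$ and $v,\,v',\,v-v'$ has squared norm at most 2. Put $a=\langle u,u'\rangle$ and $b=\langle v,v'\rangle$. Both are at most 2, and by symmetry we may assume $a\le b$. Then

$$\begin{aligned}\|u\otimes v-u'\otimes v'\|^2&=\|u\|^2\|v\|^2+\|u'\|^2\|v'\|^2-2ab\\&\le2\big(\|u\|^2+\|u'\|^2\big)-2ab\\&=2\|u-u'\|^2+2a(2-b)\;\le\;4+2b(2-b)\;\le\;6.\qquad\blacksquare\end{aligned}$$

### A.4 Proof of Theorem 2

Let $F(Z):=\frac{m-1}{m}\|C_Z\|^2$. If $Z$ and $Z'$ differ in one observation, Lemma 3 gives

$$|F(Z)-F(Z')|\le\frac{m-1}{m}\big(\|C_Z\|+\|C_{Z'}\|\big)\,\|C_Z-C_{Z'}\|\le\frac{\sqrt6}{m}.$$

Hence $\mathbf P\{|F-\mathbf E[F]|\ge t\}\le2e^{-mt^2/3}$ by Theorem 1. By Lemma 1, $\mathrm{HSIC}(Z)-F(Z)$ lies in $[0,1/m]$, and so is within $1/m$ of its own mean. Adding the bias from Lemma 2,

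$$|\mathrm{HSIC}(Z)-\mathrm{HSIC}(p_{xy})|\le|F-\mathbf E[F]|+\frac1m+\frac4m.$$

Take $t=\sqrt{3\log(2/\delta)/m}$. $\blacksquare$

### A.5 Kernels Bounded Almost Everywhere

We justify the convention of Section 2.1. Suppose $k\in[0,1]$ almost everywhere under $p_x\times p_x$, and let $S\subseteq\mathcal F$ be the support of the law of $\phi(x)$. As $\mathcal F$ is separable, $\phi(x)\in S$ almost surely. If $\langle f,f'\rangle\notin[0,1]$ for some $f,f'\in S$, possibly equal, then the same is true on a product of neighbourhoods of $f$ and $f'$. That product has positive probability, a contradiction. We may therefore replace $\mathcal X$ by $\phi^{-1}(S)$, on which $0\le k\le1$ everywhere, and treat $\mathcal Y$ in the same way.

## B The Constant in the Derivation of Gretton *et al.*

This appendix is not needed for the proof. In [5, Appendix A.3], a deviation $t$ is shared among the three terms in proportions $\alpha$, $\beta$ and $1-\alpha-\beta$, and the resulting probabilities are bounded by

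$$e^{-mt^2\alpha^2},\qquad e^{-mt^2\beta^2/6},\qquad e^{-mt^2(1-\alpha-\beta)^2/2}.$$

The smallest of the three rates is largest when they are equal, that is, when $\beta=\sqrt6\,\alpha$ and $1-\alpha-\beta=\sqrt2\,\alpha$. This gives

$$\alpha^2=\big(1+\sqrt2+\sqrt6\big)^{-2}\approx0.042.$$

That calculation therefore supports the form of (1), but not the value $\alpha^2>0.24$. Theorem 2 shows that the statement in [5] is nevertheless correct as printed.
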